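# Closed geodesics and the asymptotic variance of the Harmonic ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the variance of a linear statistic of the harmonic ensemble, divided by $N^{1-1/d}$, converges on every compact manifold of dimension $d\ge2$. It does not. For any manifold and any test function in $H^{1/2}$ we compute the lower limit, and we bound the oscillation by a maximal transport cost between closed geodesics. The limit exists on all homogeneous manifolds, but every compact manifold has a smooth metric for which it fails to exist. Every compact surface has a metric for which, for all test functions at once, the limit points fill the whole interval allowed by our bound. On $\mathbb S^2$ this metric can be arbitrarily close to the round one.

**Keywords:** Determinantal Point Process · Harmonic ensemble · Linear statistics · Closed geodesics

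## 1 Introduction

The harmonic ensemble is the determinantal point process built from the first $N$ eigenfunctions of the Laplacian on a compact manifold. Its points repel each other, and a smooth linear statistic $\sum f(x_n)$ has variance of order $N^{1-1/d}$ instead of $N$. Variance estimates are the main input for its equidistribution in the Wasserstein distance [7, 8].

Levi, Marzo and Ortega-Cerdà [14] proved that on the sphere the normalized variance converges for every $f\in H^{1/2}$. García Arias [7] extended this to two-point homogeneous manifolds and proposed general homogeneous manifolds as the next case. For smooth $f$, convergence is also contained in the Szegő theorems of Guillemin–Okikiolu and Laptev–Robert–Safarov. These cover manifolds whose closed geodesics have measure zero [10, 13], and Zoll manifolds when the spectrum is cut between clusters [9].

So the limit exists at both extremes of the dynamics, and it is natural to ask whether it always exists. The known oscillation of the second term in Weyl's law [16] does not decide this, since it already occurs on the round sphere. The closest sign of an obstruction that we know is in dimension one, where Deleporte and Lambert [5] impose a genericity assumption for fermions in several wells.

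Our contributions are the following:

- On every manifold we identify the lower limit, and we bound the upper limit in terms of the averages of $f$ over closed geodesics.
- We prove convergence on all homogeneous manifolds.
- We construct a smooth metric without convergence on every compact manifold of dimension $d\geq 2$.
- On surfaces we show that our bounds are attained, for all $f$ simultaneously.

The counterexamples are obtained by splitting eigenspaces of the sphere with many tiny bumps. The bumps control the splitting of one eigenspace while meeting very few great circles, so the operation can be repeated infinitely often.

## 2 Background

Throughout, $\mathbb M$ is a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge2$. The volume $dx$ is not normalized, and test functions are real. The space $H^{1/2}(\mathbb M)$ consists of the $f\in L^2$ with
$$[f]_{1/2}^2=\iint\frac{|f(x)-f(y)|^2}{d(x,y)^{d+1}}\,dx\,dy<\infty .$$

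### 2.1 The harmonic ensemble

Let $\varphi_j$ be a real orthonormal basis of eigenfunctions, $\Delta\varphi_j=\lambda_j^2\varphi_j$ with $\lambda_j\ge0$. The harmonic ensemble has kernel $K_L(x,y)=\sum_{\lambda_j\le L}\varphi_j(x)\varphi_j(y)$, and we write $\Pi_L$ for the corresponding projection. With $f_{jk}=\langle f\varphi_j,\varphi_k\rangle$,
$$\operatorname{Var}\Big(\sum_{n=1}^N f(x_n)\Big)=\frac12\iint|f(x)-f(y)|^2K_L(x,y)^2\,dx\,dy=\sum_{\lambda_j\le L<\lambda_k}f_{jk}^2 .$$
We study
$$V_L(f)=L^{1-d}\operatorname{Var}\Big(\sum_{n=1}^N f(x_n)\Big).$$
By Weyl's law, normalizing by $N^{1-1/d}$ instead only multiplies the limit points by a constant.

### 2.2 The geodesic flow

Let $\Phi^t$ be the geodesic flow on the unit sphere bundle $S\mathbb M$, and let $dv$ be the Liouville measure, of mass $|\mathbb S^{d-1}|\operatorname{Vol}(\mathbb M)$. We regard $f$ as a function on $S\mathbb M$ and set
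$$Q(f)=\frac1{(2\pi)^{d+1}}\int_{S\mathbb M}\int_0^\infty\frac{|f(\Phi^tv)-f(v)|^2}{t^2}\,dt\,dv .$$

Let $T(v)\in(0,\infty]$ be the least period of $v$. It is bounded below, and the sets $\{T\le R\}$ are closed. The finite invariant measure
$$d\varpi=(2\pi)^{1-d}\,\frac{dv}{T(v)}$$
is carried by the closed geodesics. It is the measure that governs eigenvalue clustering in [16]. When $T(v)<\infty$, let $\bar f(v)$ be the mean of $f$ along the geodesic of $v$. Define
$$P(f)=\frac18\sup_\pi\iint|\bar f(v)-\bar f(v')|^2\,d\pi(v,v'),$$
where $\pi$ runs over the measures with both marginals equal to $\varpi$. This is the transport problem that defines $W_2$, with the cost maximized. If $F^*$ is the decreasing rearrangement of $\bar f$ on $[0,M]$, where $M=\varpi(S\mathbb M)$, the Hardy–Littlewood inequality gives
$$P(f)=\frac18\int_0^M\big(F^*(s)-F^*(M-s)\big)^2ds. \tag{1}$$

### 2.3 Microlocal tools

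We use the following standard facts, for which see [6] and [11, Chapter 29], and [3] for (E). Here $B$ is a classical pseudodifferential operator with principal symbol $b$.

**(A)** $\sum_{k\le\lambda_j\le k+1}\varphi_j(x)^2\lesssim(1+k)^{d-1}$ uniformly in $x$.

**(B)** (Egorov) If $B$ has order $0$, then $e^{it\sqrt\Delta}Be^{-it\sqrt\Delta}$ is classical of order $0$, with principal symbol $b\circ\Phi^t$.

**(C)** If $B$ has order $r>-d$, then $\operatorname{tr}(\Pi_LB)=(2\pi)^{-d}\int_{|\xi|\le L}b\,dx\,d\xi+o(L^{d+r})$.

**(D)** If $B$ has order $0$ and microsupport in $\{T>R\}$, and $\hat\rho\in C_c^\infty(-R,R)$, then
$$L^{1-d}\operatorname{tr}\big(\rho(\sqrt\Delta-L)B\big)\to(2\pi)^{-d}\int_{\mathbb R}\rho\int_{S\mathbb M}b\,dv .$$

**(E)** There is a linear, positivity preserving quantization $\operatorname{Op}$ on $C^\infty(S\mathbb M)$ such that $\operatorname{Op}(b)-B$ is compact whenever $B$ has order $0$. Thus each $w\in L^2$ defines a positive measure $\omega_w$ on $S\mathbb M$ by $\int b\,d\omega_w=\langle\operatorname{Op}(b)w,w\rangle$.

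## 3 Main results

**Theorem 1.** *For every $\mathbb M$ and every $f\in H^{1/2}(\mathbb M)$,*
$$Q(f)=\liminf_{L\to\infty}V_L(f)\le\limsup_{L\to\infty}V_L(f)\le Q(f)+P(f).$$
*Moreover, $\int_k^{k+1}|V_L(f)-Q(f)|\,dL\to0$ as $k\to\infty$.*

If the closed geodesics have measure zero, then $P=0$ and the limit exists. The next result includes the case proposed in [7].

**Theorem 2.** *Suppose that $\mathbb M$ is homogeneous, or more generally that its universal cover is. Then $V_L(f)\to Q(f)$ for every $f\in H^{1/2}(\mathbb M)$. The same holds if $\mathbb M$ is real analytic and has a geodesic that is not closed.*

On projective spaces, the identity $\sum_{k\in\mathbb Z}(t+k\pi)^{-2}=\sin^{-2}t$ turns $Q$ into a multiple of the squared seminorm of [7]. On a flat torus, the kernel of $Q$ is a multiple of the periodization of $|x-y|^{-d-1}$.

In general the limit does not exist, and on surfaces Theorem 1 cannot be improved.

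**Theorem 3.** *Every compact connected surface without boundary has a smooth metric such that $P\not\equiv0$ and, for every $f\in H^{1/2}$, the set of limit points of $V_L(f)$ is exactly*
$$[\,Q(f),\;Q(f)+P(f)\,].$$
*On $\mathbb S^2$ the metric can be chosen conformal to the round one and arbitrarily close to it in $C^\infty$.*

For example, take $f=x_3^2$ on the round $\mathbb S^2$, where $Q(f)=2/15$ and $P(f)=1/48$. There $N^{-1/2}\operatorname{Var}\to2/15$. After a suitable arbitrarily small perturbation, the limit points fill an interval as close as we wish to $[2/15,\,2/15+1/48]$.

**Theorem 4.** *Every compact connected manifold without boundary of dimension $d\ge3$ has a smooth metric and a smooth function $f$ for which $V_L(f)$ does not converge.*

We do not know whether the upper bound can be attained with $P(f)>0$ when $d\ge3$, nor whether there is a real analytic counterexample.

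## 4 Proofs of the general results

### 4.1 Reduction to smooth functions

**Lemma 5.** *For $L\ge1$ we have $V_L(f)+Q(f)\lesssim[f]^2_{1/2}$ and $P(f)\lesssim\|f\|_{L^2}^2$.*

*Proof.* The first step is a variant of [12, Lemma 4.2] and [14, Proposition 2.14]. Let $J$ be a symmetric measure on $\mathbb M^2$ whose restriction to $\{d(x,y)\ge r\}$ has marginal $\lesssim r^{-1}dx$ for all $r>0$. Put
$$\psi_r(x)=r^{-d}\int_{B(x,3r)}|f(x)-f(z)|^2dz .$$
If $r\le d(x,y)<2r$, averaging the triangle inequality over $z\in B(x,r)$ gives $|f(x)-f(y)|^2\lesssim\psi_r(x)+\psi_r(y)$. Summing over dyadic $r\le\operatorname{diam}\mathbb M$,
$$\iint|f(x)-f(y)|^2dJ\lesssim\sum_r r^{-1}\int\psi_r\lesssim[f]_{1/2}^2 .$$
This applies to $Q$, because the endpoints of a geodesic of length $t$ are at distance at most $t$.

To apply it to $V_L$ we need
$$\int_{d(x,y)\ge r}K_L(x,y)^2dy\lesssim L^{d-1}/r. \tag{2}$$
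For $r\le1/L$ this follows from $K_L(x,x)\lesssim L^d$. For $1/L\le r\le\operatorname{diam}\mathbb M$, take an even $\chi$ with $\int\chi=1$ and $\hat\chi\in C_c^\infty(-1,1)$, and put $\Psi=\mathbf 1_{[-L,L]}*r\chi(r\,\cdot)$. By finite propagation speed, the kernel of $\Psi(\sqrt\Delta)$ vanishes for $d(x,y)\ge r$. By (A), the left side of (2) is therefore at most
$$\sum_j|\mathbf 1_{[0,L]}-\Psi|^2(\lambda_j)\,\varphi_j(x)^2\lesssim\sum_{k\ge0}\frac{(1+k)^{d-1}}{(1+r|k-L|)^{d+1}}\lesssim\frac{L^{d-1}}r .$$

Finally, $P(f)\le\frac12\int\bar f^2d\varpi\le\frac12\int f^2d\varpi\lesssim\|f\|^2_{L^2}$. ∎

The square roots of $V_L$, $Q$ and $P$ are thus equicontinuous seminorms on $H^{1/2}$. By density, it suffices to prove Theorems 1 and 2 for smooth $f$, which we assume for the rest of this section.

### 4.2 A sum rule

We sort the terms of the variance by the size of the jump in frequency:
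$$m_L=L^{1-d}\sum_{\lambda_j\le L<\lambda_k}f_{jk}^2\,\delta_{\lambda_k-\lambda_j}.$$
This measure has mass $V_L(f)$. The next lemma says that only jumps tending to zero can prevent convergence. The link between the $f_{jk}$ and the spectral measure of the flow goes back to Zelditch [19], and the commutator argument is in the spirit of [13].

**Lemma 6.** *The family $(m_L)_{L\geq1}$ is bounded and tight on $[0,\infty)$. There is a measure $m$ on $(0,\infty)$, of mass $Q(f)$, such that every weak limit of $m_L$ as $L\to\infty$ has the form $m+a\delta_0$ with $a\ge0$.*

*Proof.* The iterated commutators of $f$ with $\sqrt\Delta$ are bounded, so $\sum_k(1+(\lambda_k-\lambda_j)^2)^2f_{jk}^2\lesssim1$. Hence, if $L-i-1<\lambda_j\le L-i$ for an integer $i\geq0$,
$$\sum_{\lambda_k>L}\big(1+(\lambda_k-\lambda_j)^2\big)f_{jk}^2\lesssim(1+i^2)^{-1}.$$
There are $O(L^{d-1})$ such $j$ for each $i$, so $\int(1+\tau^2)\,dm_L\lesssim1$.

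Let $\sigma$ be the even positive measure with $\int(f\circ\Phi^t)f\,dv=\int e^{it\tau}d\sigma(\tau)$. Set $dm=(2\pi)^{-d}\tau\,d\sigma$ on $(0,\infty)$. Since $\int_0^\infty|e^{it\tau}-1|^2t^{-2}dt=\pi|\tau|$, the mass of $m$ is $Q(f)$.

Put $f_t=e^{it\sqrt\Delta}fe^{-it\sqrt\Delta}$. Then
$$\operatorname{tr}\big(\Pi_L[f,f_t]\big)=2i\sum_{\lambda_j\le L}\sum_k\sin\big(t(\lambda_k-\lambda_j)\big)f_{jk}^2=2iL^{d-1}\int\sin(t\tau)\,dm_L,$$
because the terms with $\lambda_k\le L$ cancel in pairs.

By (B), the commutator has order $-1$ and principal symbol $-i\{f,f\circ\Phi^t\}$. Let $\dot f$ be the derivative of $f$ along the flow. The divergence theorem, applied to the Hamiltonian field of $f$, gives
$$\int_{|\xi|\le1}\{f,f\circ\Phi^t\}\,dx\,d\xi=-\int_{S\mathbb M}(f\circ\Phi^t)\dot f\,dv=-\int_{\mathbb R}\tau\sin(t\tau)\,d\sigma .$$
The zero section does not contribute, since the flux through $|\xi|=r$ is $O(r^{d-1})$.

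Now (C) yields $\int\sin(t\tau)\,dm_L\to\int\sin(t\tau)\,dm$ for every $t$. A finite measure on $(0,\infty)$ is determined by its sine transform, so every weak limit agrees with $m$ on $(0,\infty)$. ∎

### 4.3 Thin spectral windows

**Lemma 7.** *Let $L\to\infty$ along a sequence and let $\varepsilon_L\to0$. Every weak limit $\nu$ of*
$$\nu_L=L^{1-d}\sum_{|\lambda_j-L|\le\varepsilon_L}\omega_{\varphi_j}$$
*satisfies $\nu\le\varpi$. In particular, the window contains at most $(\varpi(S\mathbb M)+o(1))L^{d-1}$ frequencies.*

*Proof.* Fix $R>0$ and a real smooth $b$ supported in the open set $\{T>R\}$. Let $B$ have principal symbol $b$ and microsupport in that set. Take a real $\chi\in C_c^\infty(0,R)$ with $\int\chi=1$, and put $\rho=|\hat\chi|^2$. Then $\rho\ge0$, $\rho(0)=1$ and $\int\rho=2\pi\int\chi^2$. By (A), (E) and (D),
$$\int b^2d\nu\le\lim L^{1-d}\operatorname{tr}\big(\rho(\sqrt\Delta-L)B^*B\big)=(2\pi)^{1-d}\int\chi^2\int b^2dv .$$
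We can make $\int\chi^2$ arbitrarily close to $1/R$. Hence $\nu\le(2\pi)^{1-d}R^{-1}dv$ on $\{T>R\}$. Letting $R$ range over the positive rationals gives $\nu\le\varpi$. ∎

*Proof of Theorem 1.* Lemma 6 gives $\liminf V_L\ge Q$.

An index $j$ contributes to $m_L((0,\varepsilon])$ only when $L\in[\lambda_j,\lambda_j+\varepsilon]$, and it then contributes at most $L^{1-d}\|f\|_\infty^2$. So for $\varepsilon\le 1$,
$$\int_k^{k+1}m_L((0,\varepsilon])\,dL\lesssim\varepsilon .$$
On the other hand, $m_L((\varepsilon,\infty))\to m((\varepsilon,\infty))$ for all but countably many $\varepsilon$. Letting $\varepsilon\to0$ proves the convergence in mean, and hence $\liminf V_L=Q$.

It remains to show that $a\le P(f)$ whenever $m_L\to m+a\delta_0$ along a sequence. Choose $\varepsilon_L\to0$ so slowly that $m_L((0,\varepsilon_L])\to a$. Let $E^-$ and $E^+$ be the spectral projections of $\sqrt\Delta$ for $[L-\varepsilon_L,L]$ and $(L,L+\varepsilon_L]$. Let $s_i=\langle fu_i^-,u_i^+\rangle$ be the singular values of $E^+fE^-$, with real singular vectors $u_i^\pm\in\operatorname{ran}E^\pm$. There are $O(L^{d-1})$ of them, and
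$$a\le\liminf L^{1-d}\sum_is_i^2 .$$

The vectors $w_i^\pm=(u_i^-\pm u_i^+)/\sqrt2$ are orthonormal, and
$$2s_i=\langle fw_i^+,w_i^+\rangle-\langle fw_i^-,w_i^-\rangle .$$
Every unit vector $w$ in the window satisfies $\|e^{it\sqrt\Delta}w-e^{itL}w\|\le\varepsilon_L|t|$. Fix $R$ and put $b_R=R^{-1}\int_0^Rf\circ\Phi^t\,dt$. By (B) and (E), uniformly in such $w$,
$$\langle fw,w\rangle=\int b_R\,d\omega_w+o(1),\qquad\omega_w(S\mathbb M)=1+o(1).$$

Consider the symmetric measures
$$\pi_L=L^{1-d}\sum_i\big(\omega_{w_i^+}\otimes\omega_{w_i^-}+\omega_{w_i^-}\otimes\omega_{w_i^+}\big).$$
By Cauchy–Schwarz,
$$L^{1-d}\sum_is_i^2\le\frac18\iint|b_R(v)-b_R(v')|^2d\pi_L+o(1).$$
The marginals of $\pi_L$ are at most $(1+o(1))\nu_L$, because $\nu_L$ can be computed in any orthonormal basis of the window. By Lemma 7, a weak limit $\pi$ has equal marginals bounded by $\varpi$. Adding mass on the diagonal, we may assume that they equal $\varpi$.

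Finally, $b_R\to\bar f$ boundedly $\varpi$-almost everywhere as $R\to\infty$. Therefore $a\le P(f)$. ∎

### 4.4 Homogeneous manifolds

We need two geometric facts. The first is classical [6, 16] and the second is close to [2, Chapter 7]. We include the arguments for completeness.

**Lemma 8.** *(i) If $\mathbb M$ is analytic and $\varpi\ne0$, then $\Phi^\tau=\mathrm{id}$ for some $\tau>0$.*

*(ii) If in addition the universal cover is homogeneous, then it is a compact symmetric space of rank one.*

*Proof.* (i) Countably many analytic Poincaré maps, defined on connected sections, account for all closed geodesics. One of them has a set of fixed points of positive measure, so it is the identity. Thus $\Phi^{\tau(v)}v=v$ on an open set, with $\tau$ analytic. Differentiating and applying the invariant contact form gives $d\tau=0$. By analyticity, $\Phi^\tau=\mathrm{id}$ on the connected manifold $S\mathbb M$.

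(ii) On the universal cover, $v\mapsto\exp_x(\tau v)$ maps the unit sphere into a discrete set, so it is constant. Hence the cover is compact and also has periodic flow. We may therefore assume that $\mathbb M$ is simply connected.

The closed geodesics of length $t$ form the fixed set of $\Phi^t$. Only finitely many lengths occur modulo $\tau$, and the corresponding maps $\Phi^t$ have finite order. So the energy on the free loop space is a Morse–Bott function, with finitely many critical manifolds that repeat under $t\mapsto t+\tau$. Each repetition adds a conjugate point, and the index differs from the number of conjugate points by at most $d$. A bounded number of critical manifolds therefore contributes to each homological degree, and the Betti numbers of the free loop space are bounded over every field.

McCleary and Ziller [15] proved that a compact simply connected homogeneous space with this property is diffeomorphic to a symmetric space of rank one. The homogeneous metrics on these spaces are listed in [20]. Up to scale, the non-symmetric ones come from the Hopf fibrations
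$$\mathbb S^{2k+1}\to\mathbb{CP}^k,\qquad\mathbb S^{4k+3}\to\mathbb{HP}^k,\qquad\mathbb S^{15}\to\mathbb S^8,\qquad\mathbb{CP}^{2k+1}\to\mathbb{HP}^k$$
by rescaling the totally geodesic fibres. In the second family, where $k=0$ is allowed, the fibre may carry any left invariant metric.

For a rescaling, the dual metric is $p_0^2+cp_1^2$, where $p_0$ is the symmetric norm and $p_1$ is the norm of the vertical part. The functions $p_0$ and $p_1$ Poisson commute, are generically independent, and generate periodic flows. The geodesic flow is thus linear on two-dimensional tori, with slope proportional to $cp_1/p_0$. This slope takes irrational values unless $c=0$.

In the second family, a fibre with three distinct axes has non-closed geodesics, given by the separatrices of the Euler top. A fibre with two equal axes is a rescaling of $\mathbb S^3\to\mathbb{CP}^1$. So the fibre must be round, and we are back in the case of a rescaling. ∎

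*Proof of Theorem 2.* All the manifolds in the statement are analytic. If $\varpi=0$, apply Theorem 1. Otherwise, by Lemma 8, we are in the homogeneous case and $\mathbb M$ is covered by a compact symmetric space of rank one. Its eigenvalues then lie in a sequence $ck(k+\alpha)$, $k\in\mathbb N$, so the distinct frequencies are uniformly separated. Hence $a=0$ in Lemma 6. ∎

## 5 Perturbations of the round sphere

### 5.1 Clean metrics

Fix a small closed ball $D_0\subset\mathbb S^d$. The closure of its complement is a closed ball, which we embed smoothly in $\mathbb M$. If $\mathbb M=\mathbb S^d$ we use the inclusion. We start from any metric on $\mathbb M$ that is round on this ball, and all later changes will be conformal.

Let $D\supset D_0$ be a finite union of closed balls of $\mathbb S^d$, and view $\mathbb S^d\setminus D$ as a subset of $\mathbb M$. Let $\Gamma(D)$ be the set of unit vectors whose great circle misses $D$. We call $(g,D)$ *clean* if $g$ is round on $\mathbb S^d\setminus D$ and almost every periodic vector of $g$ lies in $\Gamma(D)$. In that case
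$$\varpi_g=\varpi_0|_{\Gamma(D)},$$
where $\varpi_0$ is the measure of the round sphere. We write $p$ for $\varpi_0$ normalized to be a probability.

The next lemma is a simple form of the bumpy metric argument [1].

**Lemma 9.** *If $g$ is round on $\mathbb S^d\setminus D$, there are conformal metrics $g'$, arbitrarily close to $g$ in $C^\infty$, such that $(g',D)$ is clean.*

*Proof.* Let $O=\mathbb M\setminus\overline{\mathbb S^d\setminus D}$. Choose $u_i\in C_c^\infty(O)$ whose span is $C^1$-dense in $C_c^\infty(O)$. Scale them so that $g_s=\exp(2\sum s_iu_i)g$ is smooth and close to $g$ for all $s\in[-1,1]^{\mathbb N}$.

A geodesic of $g_s$ that misses $O$ is a great circle, and almost all such circles miss $D$. By Fubini, it thus suffices to fix a direction $v$ and prove the following: the set of $s$ for which its geodesic is closed and meets $O$ is null for the product measure.

Let $s$ be such a parameter, with geodesic $\gamma$ of least period $T$. Fix a small hypersurface transverse to $\gamma$ at $\gamma(0)$. For $s'$ near $s$, let $\mathcal R(s')$ be the position and direction with which the $g_{s'}$-geodesic of $v$ crosses it at a time near $T$.

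The normal variation $J$ of $\gamma$ with respect to $s_i$ solves the Jacobi equation with source $(\nabla u_i)^\perp$ and zero initial data. If $\partial_i\mathcal R(s)=0$, then $J(T)=J'(T)=0$. Integration by parts then gives $\int_0^Tdu_i(Y)\,dt=0$ for every normal Jacobi field $Y$.

This cannot hold for all $i$. Indeed, $\gamma$ has finitely many self-intersections, so some arc in $O$ is traversed only once, and a suitable function supported near that arc gives a nonzero integral.

So $\partial_i\mathcal R(s)\ne0$ for some $i$. Near $s$, the set $\{\mathcal R=v\}$ then meets each line in the direction $s_i$ at most once, and it is null. Countably many such neighbourhoods cover all the pairs $(s,T)$. ∎

### 5.2 The surviving spherical harmonics

Fix a clean pair $(g,D)$ and $f\in C^\infty(\mathbb M)$. We also write $f$ for a smooth extension to $\mathbb S^d$ of $f|_{\mathbb S^d\setminus D_0}$.

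Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, with eigenvalue $\Lambda=\ell(\ell+d-1)$ and dimension $n$. Note that $n\ell^{1-d}p\to\varpi_0$. We call a family of functions *tempered* if each of its $C^k$ norms grows at most polynomially in $\ell$.

Let $U_\ell$ be the $\ell^{-1/4}$-neighbourhood of $D$. Let $W\subset\mathcal H_\ell$ be the spectral subspace of the quadratic form $\int_{U_\ell}\varphi^2$ for the eigenvalues at most $e^{-\ell^{1/4}}$. We use the same letter for the orthogonal projection onto it.

Take a tempered cutoff $\eta$ that vanishes near $D$ and equals $1$ at distance at least $\frac12\ell^{-1/4}$ from $D$. Define $\iota:W\to L^2(\mathbb M)$ by $\iota\varphi=\eta\varphi$. By interior elliptic estimates, each derivative of a unit vector $\varphi\in W$ is $O(e^{-\ell^{1/5}})$ on $\{\eta\ne1\}$. Hence, in operator norm,
$$\iota^*\iota=I+O(e^{-\ell^{1/5}}),\qquad(\Delta_g-\Lambda)\iota=O(e^{-\ell^{1/5}}). \tag{3}$$

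Set $\varepsilon=e^{-\ell^{1/6}}$, and let $E$ be the spectral projection of $\Delta_g$ for $[\Lambda-\sqrt\varepsilon,\Lambda+\sqrt\varepsilon]$. Let $B_\ell=WfW$, acting on $W$.

**Lemma 10.** *(i) We have $\dim W=(p(\Gamma(D))+o(1))n$ and $E=\iota\iota^*+Z+O(\ell^{-\infty})$, where $Z$ is a projection of rank $o(n)$.*

*(ii) If $t_i$ are the eigenvalues of $B_\ell$, then $\ell^{1-d}\sum\delta_{t_i}$ converges weakly to the image of $\varpi_g$ under $\bar f$.*

*Proof.* A unit tangent vector of $\mathbb S^d$ is an orthonormal pair $v=(y,y')$. Let $\beta_v$ be the $L^2$-normalized beam proportional to $(\langle y,x\rangle+i\langle y',x\rangle)^\ell$. By Schur's lemma, every operator $C$ on the complexification of $\mathcal H_\ell$ satisfies
$$\operatorname{tr}C=n\int\langle C\beta_v,\beta_v\rangle\,dp(v). \tag{4}$$

For $v\in\Gamma(D)$, the mass of $\beta_v$ on $U_\ell$ is $O(e^{-c(v)\ell})$, so $\|\beta_v-W\beta_v\|\to0$. By (4), $\dim W\ge(p(\Gamma(D))-o(1))n$.

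By (3), $(I-E)\iota=O(\ell^{-\infty})$, so $\dim W\le\operatorname{rank}E$. Since $(g,D)$ is clean, Lemma 7 gives $\operatorname{rank}E\le(p(\Gamma(D))+o(1))n$. This proves (i), with $Z$ the projection onto the orthogonal complement of $E\iota W$ in $\operatorname{ran}E$. It also shows that $\int_{\Gamma(D)^c}\|W\beta_v\|^2dp\to0$.

For (ii) we use Weinstein's averaging [18]. Average $f$ under conjugation by $\exp(it\sqrt{\Delta+(d-1)^2/4})$, for $0\le t\le2\pi$, on the round sphere. The result is a pseudodifferential operator with principal symbol $\bar f$, and its restriction to $\mathcal H_\ell$ is the compression $B_\ell^0$ of $f$.

Every weak limit of $\omega_{\beta_v}$ is invariant and lies over the great circle of $v$, so it is carried by the orbits of $\pm v$. Hence $\|(B^0_\ell-\bar f(v))\beta_v\|\to0$. For $v\in\Gamma(D)$ it follows that $B_\ell W\beta_v=\bar f(v)W\beta_v+o(1)$. Applying (4) to $B_\ell^kW$ gives the convergence of all moments. ∎

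### 5.3 Splitting one eigenspace

Let $q_\ell$ be a tempered family of real polynomials of degree at most $2\ell$ on $\mathbb S^d$, and let $A_\ell=Wq_\ell W$, acting on $W$. Fix $s\in\mathbb R$ and continuous functions $F_\pm$ with values in $[0,1]$, where $F_-$ has compact support in $(-\infty,s)$ and $F_+$ has compact support in $(s,\infty)$. Put
$$a=\limsup_{\ell\to\infty}\ \ell^{1-d}\,\|F_+(A_\ell)B_\ell F_-(A_\ell)\|_{HS}^2. \tag{5}$$

**Proposition 11.** *Let $\kappa>0$. There are $L>1/\kappa$ and a clean pair $(g',D')$, with $g'$ conformal and arbitrarily close to $g$ in $C^\infty$, such that:*

- *$D'\supset D$ and $p(\Gamma(D)\setminus\Gamma(D'))<\kappa$;*
- *$m_L((0,\kappa])>a-\kappa$ for every metric in a neighbourhood of $g'$.*

*Proof.* **Step 1: the perturbation.** Let $h$ be tempered and put $\tilde g=(1+\varepsilon h)g$, so that $\tilde g\to g$ in $C^\infty$ as $\ell\to\infty$. Transfer $\Delta_{\tilde g}$ to $L^2(\mathbb M,g)$ by multiplying by the square root of the volume density. This does not affect multiplication by $f$. The resulting operator $\tilde H$ has quadratic form
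$$\int(1+\varepsilon h)^{d/2-1}\big|\nabla\big((1+\varepsilon h)^{-d/4}\varphi\big)\big|^2 .$$
Thus $\tilde H=\Delta_g+\varepsilon H_1+\varepsilon^2H_2$, where $H_1$ and $H_2$ are second order operators with tempered coefficients. If $\Delta\varphi=\Lambda\varphi$, then $|\nabla\varphi|^2=\Lambda\varphi^2-\frac12\Delta(\varphi^2)$, and so
$$\langle H_1\varphi,\varphi\rangle=-\int h\,\Big(\Lambda+\frac{d-2}4\Delta\Big)(\varphi^2). \tag{6}$$

On the sphere put $h_0=-(\Lambda+\frac{d-2}4\Delta)^{-1}q_\ell$. Partition $\mathbb S^d$ into $O(\ell^{\alpha d})$ cells of diameter at most $\ell^{-\alpha}$. At a point of each cell, centre a multiple of a standard bump of radius $\ell^{-\alpha d-1}$, with the same integral as $h_0$ has over the cell. The sum $h_1$ of the bumps is tempered, and
$$\Big|\int(h_1-h_0)\psi\Big|\lesssim\ell^{-\alpha}\|h_0\|_{L^1}\|\nabla\psi\|_\infty .$$
Fix $\alpha$ so large that the right side tends to zero for $\psi=(\Lambda+\frac{d-2}4\Delta)(\varphi^2)$, uniformly over unit vectors $\varphi\in\mathcal H_\ell$.

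Take $h=\eta h_1$. The elements of $W$ are negligible where $\eta\ne1$, so (6) gives
$$\iota^*H_1\iota=A_\ell+o(1) \tag{7}$$
in operator norm.

Let $D'$ be the union of $D$ and the closed balls supporting the bumps. Then $\tilde g$ is round on $\mathbb S^d\setminus D'$. A ball of radius $r$ meets a proportion $O(r^{d-1})$ of the great circles, so $p(\Gamma(D)\setminus\Gamma(D'))\lesssim1/\ell$.

**Step 2: the effective operator.** Put $X=(\tilde H-\Lambda)/\varepsilon$ and
$$S=\iota-\varepsilon(\Delta_g-\Lambda)^{-1}(I-E)H_1\iota .$$
The operator $(\Delta_g-\Lambda)^{-1}(I-E)$ has norm $O(\Lambda/\sqrt\varepsilon)$ from $L^2$ to the Sobolev space $H^2$. So $S-\iota=O(\ell^{-\infty})$ as a map into $H^2$. Using (3), then Lemma 10(i) and (7), we obtain
$$XS=EH_1\iota+O(\ell^{-\infty})=SA_\ell+ZH_1\iota+o(1).$$

For $z\notin\mathbb R$, consider
$$S(A_\ell-z)^{-1}-(X-z)^{-1}S=(X-z)^{-1}(XS-SA_\ell)(A_\ell-z)^{-1}.$$
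The left side is bounded uniformly in $\ell$. The right side is the sum of an operator of rank $o(n)$ and one of norm $o(1)$. The domain has dimension at most $n$, so the Hilbert–Schmidt norm is $o(\sqrt n)$. The functions $(x-z)^{-1}$ span a dense subspace of $C_0(\mathbb R)$, and therefore
$$\|F(X)S-SF(A_\ell)\|_{HS}=o(\sqrt n)\qquad\text{for all }F\in C_0(\mathbb R).$$
Since $\|S\|\le1+o(1)$ and $S^*fS=B_\ell+o(1)$, compressing by $S$ gives
$$\|F_+(X)fF_-(X)\|_{HS}\ge\|F_+(A_\ell)B_\ell F_-(A_\ell)\|_{HS}-o(\sqrt n). \tag{8}$$

**Step 3: conclusion.** Put $L=\sqrt{\Lambda+\varepsilon s}$, so that $L\sim\ell$. The left side of (8) only involves frequencies of $\tilde g$ with $\lambda_j<L<\lambda_k$ and $\lambda_k-\lambda_j=O(\varepsilon)$. For large $\ell$, its square is thus at most $L^{d-1}m_L((0,\kappa])$.

Fix a large $\ell$ for which this square exceeds $(a-\kappa)L^{d-1}$. With $\Lambda$ and $\varepsilon$ fixed, the left side of (8) depends continuously on the metric, since the operators $F_\pm(X)$ are norm continuous and have locally bounded rank. So the inequality holds for all metrics near $\tilde g$. Lemma 9 provides a clean pair $(g',D')$ among them. ∎

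### 5.4 Surfaces

On $\mathbb S^2$ every splitting of an eigenspace is produced by a potential. This is a quantitative form of the transversality property studied by Colin de Verdière [4].

**Lemma 12.** *If $d=2$, we can choose $q_\ell$ and $F_\pm$ so that $a=P_g(f)$ in (5).*

*Proof.* Let $q=\sum_{k=0}^{\ell}q^{(k)}$ with $q^{(k)}\in\mathcal H_{2k}$. Use the normalized area, and let $\mathsf P_k$ be the Legendre polynomials. By the Funk–Hecke formula, the compression of $q$ to $\mathcal H_\ell$ has squared Hilbert–Schmidt norm $n^2\sum_kc_k\|q^{(k)}\|^2_{L^2}$, where
$$c_k=\frac12\int_{-1}^1\mathsf P_\ell^2\,\mathsf P_{2k}=\frac{\gamma_k^2\,\gamma_{\ell-k}}{(2\ell+2k+1)\gamma_{\ell+k}},\qquad\gamma_i=4^{-i}\binom{2i}i .$$
The second equality is Adams' classical formula. Since $(2i+1)^{-1}\le\gamma_i\le1$, we have $c_k\gtrsim\ell^{-4}$.

The space of such $q$ has dimension $(\ell+1)(2\ell+1)=n(n+1)/2$, which is the dimension of the space of real symmetric operators on $\mathcal H_\ell$. So every uniformly bounded sequence of real symmetric operators is obtained by compressing a tempered family $q_\ell$.

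Let $t_1\ge\dots\ge t_w$ be the eigenvalues of $B_\ell$, with real orthonormal eigenvectors $\psi_i$. Choose $q_\ell$ whose compression sends $\psi_i$ to $\psi_{w+1-i}$ and vanishes on $W^\perp$. The eigenvectors of $A_\ell$ are the nonzero vectors $\psi_i\pm\psi_{w+1-i}$, with eigenvalues $\pm1$. Taking $s=0$ and $F_\pm(\pm1)=1$, we get
$$\|F_+(A_\ell)B_\ell F_-(A_\ell)\|_{HS}^2=\frac18\sum_{i=1}^w(t_i-t_{w+1-i})^2 .$$
By Lemma 10(ii) and (1), this equals $(P_g(f)+o(1))\ell$. ∎

*Proof of Theorem 3.* Fix $\delta\in(0,1)$. Take $D_0$ so small that $p(\Gamma(D_0))>1-\delta$, and let $(g_0,D_0)$ be clean. On $\mathbb S^2$, Lemma 9 allows $g_0$ to be conformal and arbitrarily close to the round metric. Let $f_1,f_2,\dots$ list a countable set of smooth functions that is dense in $H^{1/2}$, with each function repeated infinitely often.

Give the conformal class of $g_0$ a complete distance that induces the $C^\infty$ topology. We construct clean pairs $(g_j,D_j)$, with $D_j$ increasing and $p(\Gamma(D_j))>1-\delta$. We also construct numbers $L_j>j$ and nested closed neighbourhoods $\mathcal N_j$ of $g_j$, with diameters tending to zero, such that every $g\in\mathcal N_j$ satisfies:

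1. $m_{L_j}((0,1/j])>P_{g_{j-1}}(f_j)-1/j$ for the test function $f_j$;
2. the first $j$ eigenvalues are simple;
3. the Liouville measure of $\{T_g\le j\}$ is less than that of $\Gamma(D_j)$ plus $1/j$.

Proposition 11 and Lemma 12, applied to $(g_{j-1},D_{j-1})$, give $D_j$ and $L_j$. They also give a metric near which condition 1 holds.

For condition 2 we use the usual splitting argument [17], with conformal factors $e^{2tu}$ and $u\in C_c^\infty(O)$, where $O$ is as in Lemma 9. The first variation of a multiple eigenvalue is a nonzero multiple of the matrix $\int u\varphi_i\varphi_k$. By unique continuation, a product of two eigenfunctions cannot vanish on $O$, so this matrix is not scalar for some $u$. Finitely many small perturbations therefore achieve condition 2, which is open. We then apply Lemma 9 to obtain $g_j$.

Condition 3 holds at $g_j$ because the pair is clean. The set $\{(g,v):T_g(v)\le j\}$ is closed, so by Fatou's lemma the measure of $\{T_g\le j\}$ is upper semicontinuous in $g$. Hence condition 3 holds near $g_j$, and we can choose $\mathcal N_j$.

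Let $g=\lim g_j$ and $\Gamma_\infty=\bigcap_j\Gamma(D_j)$, so that $p(\Gamma_\infty)\ge1-\delta$. The metric $g$ is smooth and belongs to every $\mathcal N_j$. Along each great circle of $\Gamma_\infty$ it agrees with the round metric to infinite order, so these circles are closed geodesics of length $2\pi$. By condition 3, the remaining closed geodesics have measure zero. Thus
$$\varpi_g=\varpi_0|_{\Gamma_\infty},$$
and consequently $P_g\le P_{g_j}$ for all $j$.

If $f=x_3^2$ on $\mathbb S^2\setminus D_0$, then on $\Gamma_\infty$ the function $\bar f$ agrees with a nonconstant analytic function. So $P_g(f)>0$.

For $f$ in our list, condition 1 produces a weak limit of $m_L$ with an atom at $0$ of mass at least $P_g(f)$. Lemma 6 and Theorem 1 give
$$\limsup_{L\to\infty} V_L(f)=Q_g(f)+P_g(f).$$
By Lemma 5 this extends to all $f\in H^{1/2}$.

Finally, the spectrum is simple, so for bounded $f$ the jumps of $L\mapsto V_L(f)$ are at most $\|f\|_\infty^2/L$. By Lemma 5, the jumps tend to zero for every $f\in H^{1/2}$. Since $V_L(f)$ is continuous between jumps, its limit points form an interval. ∎

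### 5.5 Higher dimensions

For $d\ge3$ not every symmetric operator comes from a potential, but a random potential is enough. In this subsection the volume of $\mathbb S^d$ is normalized. Let $f$ be the multiple of $x_1x_2$ with $\|f\|_{L^2(\mathbb S^d)}=1$, extended smoothly from $\mathbb S^d\setminus D_0$ to $\mathbb M$.

**Lemma 13.** *There are $\delta,c>0$, depending only on $d$, with the following property. For every clean pair with $p(\Gamma(D))>1-\delta$, we can choose $q_\ell$ and $F_\pm$ so that $a\ge c$ in (5).*

*Proof.* Let $e_x\in\mathcal H_\ell$ represent evaluation at $x$, so that $\|e_x\|^2=n$. Let $B^0$ be the compression of $f$ to $\mathcal H_\ell$. By the Funk–Hecke formula, $\langle B^0e_x,e_x\rangle=n\theta_\ell f(x)$ for a number $\theta_\ell$, and then $\operatorname{tr}(B^0)^2=n\theta_\ell$.

As in Lemma 10, $\theta_\ell\to\int\bar f^2dp$. This limit lies in $(0,1)$, because $\bar f\not\equiv0$ and $f$ is not constant along all great circles.

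Let $q=n^{-1/2}\sum\xi_\alpha Y_\alpha$, where the $Y_\alpha$ are an orthonormal basis of the polynomials of degree at most $2\ell$ and the $\xi_\alpha$ are independent standard Gaussians. Its compression $A^0=\sum\xi_\alpha A_\alpha$ to $\mathcal H_\ell$ satisfies, for every operator $C$,
$$\mathbb E[A^0CA^0]=\frac1n\int\langle Ce_x,e_x\rangle\,e_x\otimes e_x\,dx .$$
In particular $\mathbb E(A^0)^2=I$ and $\mathbb E[A^0B^0A^0]=\theta_\ell B^0$. It follows that
$$\mathbb E\|[A^0,B^0]\|_{HS}^2=2n\theta_\ell(1-\theta_\ell),\qquad\mathbb E\operatorname{tr}(A^0)^4\le3n,\qquad\mathbb E\|q\|_{L^2}^2\lesssim n .$$
The middle bound uses Wick's formula and $\operatorname{tr}(A_\alpha A_\beta A_\alpha A_\beta)\le\operatorname{tr}(A_\alpha^2A_\beta^2)$.

So for some $c_1=c_1(d)>0$ and all large $\ell$, there is a realization $q_\ell$ with
$$\|[A^0,B^0]\|_{HS}^2\ge c_1\big(n+\operatorname{tr}(A^0)^4+\|q_\ell\|_{L^2}^2\big).$$
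The left side is $\lesssim(n\operatorname{tr}(A^0)^4)^{1/2}$. Hence $\operatorname{tr}(A^0)^4\lesssim n$ and $\|q_\ell\|^2_{L^2}\lesssim n$, and $q_\ell$ is tempered.

Now compress to $W$, which has codimension at most $\delta n$ for large $\ell$, and extend by zero. The difference $[A_\ell,B_\ell]-[A^0,B^0]$ has rank at most $8\delta n$ and Schatten $4$-norm $O(n^{1/4})$. Its Hilbert–Schmidt norm is therefore $O(\delta^{1/4}\sqrt n)$.

Let $a_i$ be the eigenvalues of $A_\ell$, and let $b_{ik}$ be the entries of $B_\ell$ in a corresponding eigenbasis. For $\delta$ small we get
$$\sum_{i,k}(a_i-a_k)^2b_{ik}^2\ge\frac{c_1n}2,\qquad\sum_kb_{ik}^2\lesssim1,\qquad\sum_ia_i^4\lesssim n .$$
The pairs with $|a_i-a_k|\le3r$ or $\max(|a_i|,|a_k|)>1/r$ contribute $O(r^2n)$ to the first sum. Fix $r=r(d)$ so small that this is at most $c_1n/4$.

Each remaining pair has one eigenvalue in $[-1/r,s-r]$ and the other in $[s+r,1/r]$, for one of the finitely many $s\in r\mathbb Z\cap[-1/r,1/r]$. So for some such $s$ and infinitely many $\ell$, the sum of $b_{ik}^2$ over the corresponding pairs is $\gtrsim n$. Take $F_-$ and $F_+$ equal to $1$ on these two intervals. ∎

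*Proof of Theorem 4.* Repeat the induction in the proof of Theorem 3, with $\delta$ as in Lemma 13 and $f_j=f$ for all $j$. Use Lemma 13 in place of Lemma 12, and keep only condition 1, which now reads $m_{L_j}((0,1/j])>c-1/j$. For the limit metric, Lemma 6 and Theorem 1 give
$$\limsup_{L\to\infty}V_L(f)\ge Q(f)+c>Q(f)=\liminf_{L\to\infty}V_L(f).\qquad∎$$
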